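# ON CONVEX SETS AVOIDED BY THE GRADIENTS OF SMOOTH APPROXIMATIONS OF A CONTINUOUS FUNCTION IN FIVE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let smooth functions converge locally uniformly to a continuous function $f$ of $d$ variables. We determine which convex sets can be kept free of the limits of their gradients. For $d\ge5$, an open or compact convex set can be avoided at a given point if and only if, for each of its elements $\xi$, both $f-\xi$ and $\xi-f$ have positive weak slope there. For $d\ge6$, one sequence serves all points at once, provided that the convex sets contain the origin and form an open set in the space of points and covectors. Consequently, for $d\ge6$, the smaller of the weak slopes of $f$ and $-f$ is the best lower bound that the gradients can have in the limit. In the same dimensions, we describe the limits of approximate classical supersolutions of a convex coercive Hamilton–Jacobi equation that has a strict classical subsolution. No Lipschitz condition is imposed on $f$, and no upper bound for the gradients is claimed.

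**Keywords:** Limit of smooth functions, Subdifferential, Weak slope, Derivate container, Hamilton–Jacobi inequality, Controlled topology.

## 1. Introduction

Our starting point is the following estimate, which we quote in the smooth finite-dimensional case.

**Proposition 1** [10, Proposition 2 and Remark 5]. *Let $f_k\in C^1(\mathbb R^d)$, and let $f$ be the lower semicontinuous envelope of $\limsup_k f_k$. For $\delta>0$, let $Z_\delta(x)$ consist of the gradients $\nabla f_k(y)$ with*
$$k>1/\delta,\qquad |y-x|\le\delta,\qquad |f_k(y)-f(x)|<\delta .$$
*Then every Fréchet subgradient of $f$ at $x$ lies in $\operatorname{cl}\operatorname{co}Z_\delta(x)$.*

In dual terms, the gradients cannot stay out of an open half-space that contains a Fréchet subgradient. Estimates of this type yield necessary optimality conditions [9], and such a condition is stronger when the set of gradients is smaller. One would therefore like to know exactly which sets the gradients can avoid. We answer this question for convex sets when $f$ is continuous and the convergence is locally uniform. The answer is local for $d=5$ and global for $d\ge6$ (Theorem 1). It is expressed through the weak slope, which comes from the critical point theory of continuous functions [4, 7, 8].

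Let us recall earlier work. For Lipschitz functions, the sets $Z(x)=\bigcap_\delta\operatorname{cl}Z_\delta(x)$ are essentially Warga's derivate containers; see [19] for the unbounded version. It is standard that $Z(x)$ contains all Fréchet sub- and supergradients, and formulas for more general limits are given in [14]. Vichery [18] showed that $Z(x)$ contains a larger, homological subdifferential. By an example of Warga, studied further by Czarnecki and Rifford [3], it need not contain the Clarke gradient.

In the opposite direction, mollification of a Lipschitz function avoids everything outside the Clarke gradient; see [3, 12]. In a separable infinite-dimensional Hilbert space, every continuous function has smooth approximations without critical points [1], but this gives no uniform lower bound for the gradients. We know of no published result in which the obstructions and the constructions match.

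The topological input of our proof consists of Quinn's end and thin $h$-cobordism theorems. They give flows whose trajectories have small diameter in thin layers, with no usable constants and no bound for lengths. Two further arguments are needed. The first recovers the sharp estimate for the distance between the ends of a trajectory (Lemma 5). The second converts it into an estimate for the length (Lemmas 6 and 7).

Section 2 collects the definitions and the quoted theorems. The main theorem is proved in Section 3. In Section 4, it is applied to limit gradients, slopes, and supersolutions.

## 2. Definitions and notation

We write $B$ for the closed unit ball of $\mathbb R^d$ and $B(x,r)$ for an open ball. For an open set $G$, put $d_G(y)=\operatorname{dist}(y,\mathbb R^d\setminus G)$. The middle one of three numbers is denoted by $\operatorname{med}$. A covector $\xi$ is identified with the function $\langle\xi,\cdot\rangle$.

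Let $f$ be continuous on an open set $\Omega\subset\mathbb R^d$. A *smoothing* of $f$ is a sequence $f_k\in C^1(\Omega)$ that converges to $f$ locally uniformly. Its set of *limit gradients* $Z(x)$ consists of all cluster points of the sequences $\nabla f_k(x_k)$ with $x_k\to x$.

The *weak slope* $|df|(x)$ is the supremum of those $\sigma\ge0$ for which there are $r>0$ and a continuous map $H:B(x,r)\times[0,r]\to\Omega$ such that
$$|H(y,t)-y|\le t,\qquad f(H(y,t))\le f(y)-\sigma t .$$
Put
$$m_f(x)=\min\{|df|(x),\,|d(-f)|(x)\},\qquad \partial_*f(x)=\{\xi\mid m_{f-\xi}(x)=0\}.$$
The function $m_f$ is lower semicontinuous, vanishes at local extrema, and equals $|\nabla f|$ if $f\in C^1$. By definition,
$$m_{f+\psi}(x)\ge m_f(x)-c\quad\text{if $\psi$ is $c$-Lipschitz near $x$.}\tag{2.1}$$
Hence $m_{f-\xi}(x)$ is lower semicontinuous in $(x,\xi)$, and $\partial_*f$ has closed graph. Also, $m_{f-\psi}(x)=m_{f-\nabla\psi(x)}(x)$ for $\psi\in C^1$.

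We now state the topological results. In (T1), (T2), and Section 3.2, manifolds and embeddings are **smooth if $d\ge6$ and topological if $d=5$**. The set $X\subset\mathbb R^d$ is locally compact and locally contractible.

**(T1) End theorem** ([15, Theorem 1.4]; for $d=5$, [16, Sect. 2.1]; see also [17]). Let $M$ be a $d$-manifold, and let $e:M\to X$ be continuous and proper on $\partial M$. An open set $N\subset M$ is a *neighborhood of the end* if $e$ is proper on $M\setminus N$. Suppose that every such $N$ has the following properties.

1. $e(N)=X$.
2. For each neighborhood $Y$ of a point of $X$, there are a smaller neighborhood $Y'$ of this point and a neighborhood of the end $N'\subset N$ such that points of $N'\cap e^{-1}(Y')$ can be joined, and its loops contracted, in $N\cap e^{-1}(Y)$.
3. For each continuous $\varepsilon:X\to(0,\infty)$, the identity of $M$ is homotopic rel $M\setminus N$ to a map whose image misses a neighborhood of the end, and the $e$-image of the path of each $y$ has diameter less than $\varepsilon(e(y))$.

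Then $e$ extends to a proper map on a manifold $M'\supset M$ with $M'\setminus M\subset\partial M'$.

Next, let $W$ be a $d$-manifold with $\partial W=\partial_0W\sqcup\partial_1W$. A *product structure covering a set $A$* is an open embedding $P:S\times[0,1]\to W$ whose image contains $A\cap W$, where $S$ is open in $\partial_0W$, $P(s,0)=s$, and $P(s,1)\in\partial_1W$. The curves $P(s,\cdot)$ are its *tracks*.

**(T2) Thin $h$-cobordism theorem** ([15, Theorem 2.7]; for $d=5$, [16, Sect. 2.1] and [5, Sect. 7.2]). Let $Y_0\subset Y$ be compact subsets of $X$ with open neighborhoods $Y_0'\subset Y'$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $e:W\to X$ be continuous and proper over $Y'$, and measure diameters in $W$ after applying $e$. Assume that:

1. for $i=0,1$, the set $e^{-1}(Y')$ can be deformed in $W$ into $\partial_iW$, rel $\partial_iW$, along paths of diameter less than $\delta$;
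2. for every map $\alpha$ from a complex of dimension at most two into $Y'$, each lift to $W$ given on a subcomplex extends to a map $\tilde\alpha$ with $|e\tilde\alpha-\alpha|<\delta$.

Then there is a product structure covering $e^{-1}(Y)$ with tracks of diameter less than $\varepsilon$. If a product structure covering $e^{-1}(Y_0')$ with tracks of diameter less than $\delta$ is given, its tracks through $e^{-1}(Y_0)$ can be retained.

**(T3) Smoothing in dimension five.** Let $S$ be a topological $4$-manifold without boundary or compact components, and let $h:S\times(0,1)\to\mathbb R^5$ be an open embedding. Then $S$ has a smooth structure for which $h$ is a uniform limit of diffeomorphisms onto the same image.

This combines two facts. Every smooth structure on $S\times(0,1)$ is concordant to a product structure, by [13] and [5, Sect. 8.7]. Concordant structures in dimension five differ by an arbitrarily small isotopy [11, Essay I, Theorem 4.1].

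## 3. Avoiding convex sets of covectors

For $\mathcal O\subset\Omega\times\mathbb R^d$, put $\mathcal O_x=\{\xi\mid(x,\xi)\in\mathcal O\}$.

**Theorem 1.** *Let $f$ be continuous on an open set $\Omega\subset\mathbb R^d$.*

*(a) Every smoothing of $f$ satisfies $\partial_*f(x)\subset Z(x)$ for all $x\in\Omega$.*

*Now let $\mathcal O\subset\Omega\times\mathbb R^d$ be open. Suppose that each nonempty $\mathcal O_x$ is convex, contains $0$, and does not meet $\partial_*f(x)$.*

*(b) If $d\ge6$, there are $f_k\in C^\infty(\Omega)$ converging uniformly to $f$ such that $Z(x)\cap\mathcal O_x=\varnothing$ for all $x\in\Omega$.*

*(c) If $d=5$ and $\mathcal O_{x_0}\ne\varnothing$, there is such a sequence with $Z(x)\cap\mathcal O_x=\varnothing$ for all $x$ in a neighborhood of $x_0$.*

### 3.1. Retractions onto level sets

**Lemma 1.** *Let $F$ be continuous on a bounded open set $G$, and let $m_F>1$. There is a continuous map $R$, defined on $\{(y,b)\mid |F(y)-b|<d_G(y)\}$, such that*
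$$F(R(y,b))=b,\qquad |R(y,b)-y|\le|F(y)-b|.\tag{3.1}$$

P r o o f. By [2, Theorem 2.8], the local deformations in the definition of the weak slope can be glued. This gives deformations for $F$ and $-F$, with $\sigma=1$, defined for all $y\in G$ and all $t$ below a positive continuous function of $y$.

If $F(y)\ne b$, move $y$ toward the level $b$ by the appropriate deformation. Use a positive time that is continuous in $(y,b)$ and so small that the level is not reached. Call the resulting point $T_b(y)$, and put $T_b(y)=y$ if $F(y)=b$. Then
$$|T_b(y)-y|\le|F(y)-b|-|F(T_b(y))-b|.$$
So $T_b(y)$ is jointly continuous, and its fixed points are exactly the points of level $b$.

If $|F(y)-b|<d_G(y)$, the iterates $y_n=T_b^n(y)$ converge in $G$ to a fixed point $R(y,b)$, and $|R(y,b)-y_n|\le|F(y_n)-b|$. The right-hand side decreases to zero, locally uniformly by Dini's theorem. Hence $R$ is continuous. □

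**Lemma 2.** *Let continuous functions $F_j$ converge uniformly to $F$ on $B(x,2r)$, and let $m_{F_j}>\sigma>0$ there. Then $m_F(x)\ge\sigma$.*

P r o o f. We may take $\sigma=1$. Fix a small $\kappa>0$ and pass to a subsequence with $|F_j-F|\le\kappa2^{-j}r$. Let $R_j$ be given by Lemma 1. For $t\in[0,r]$ and $j\ge1$, let $s_j(t)$ be the length of $[0,t]\cap[2^{-j}r,2^{1-j}r]$. For $y_0\in B(x,r)$, put
$$y_j=R_j\big(y_{j-1},F_j(y_{j-1})-s_j(t)\big).$$
These points converge uniformly to a continuous map $H(y_0,t)$ with $|H-y_0|\le t$. Only indices with $2^{-j}r<t$ contribute, so $F(H)\le F(y_0)-(1-4\kappa)t$. The same argument applies to $-F$. □

This standard deformation argument proves (a). Indeed, if $\xi\notin Z(x)$, then $|\nabla f_k-\xi|>\sigma>0$ on a fixed ball about $x$ for all large $k$. Hence $m_{f-\xi}(x)\ge\sigma$.

### 3.2. Domains and product structures

From now on, $d\ge5$. Let $F$ and $G$ be as in Lemma 1. Put $X=F^{-1}(0)$ and $e=R(\cdot,0)$. The set $X$ is a neighborhood retract, so it is locally compact and locally contractible.

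Let $U$ be open with $\operatorname{cl}U\subset G$. A *domain* in $U$ is a relatively closed $d$-dimensional submanifold $D$ with bicollared boundary $\partial D\subset U$. We call $D$ *$\delta$-adapted to $F$* if
$$U\cap\{F\le-\delta\}\subset\operatorname{int}D,\qquad D\subset\{F<\delta\},$$
and there is a continuous map $\pi:\{y\in U\mid|F(y)|+\delta<d_U(y)\}\to\partial D$ that fixes the points of $\partial D$ and satisfies
$$|\pi(y)-y|\le|F(y)|+\delta.$$
This property survives restriction to a smaller open set. If $|F-F'|\le\beta$, such a domain is $(\delta+\beta)$-adapted to $F'$.

**Lemma 3.** *For every $\delta>0$, there is a domain in $U$ that is $\delta$-adapted to $F$.*

P r o o f. Choose a smooth domain $D^*$ in $G$ with $\{F\le0\}\subset\operatorname{int}D^*$ and $D^*\subset\{F<d_G/2\}$. Put $M=D^*\cap\{F>0\}$. By (3.1), $e$ is proper on $M\cup X$. Thus the neighborhoods of the end of $e|_M$ are the traces on $M$ of open neighborhoods of $X$. We check the three conditions of (T1).

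Let $x\in X$ and $\kappa(y)=R(y,\min\{F(y),0\})$. On a small ball about $x$, the map $\kappa$ has degree $1$ at nearby points where $F<0$ and degree $0$ at nearby points where $F>0$. Points of both kinds exist by (3.1). So $\kappa$ takes the value $x$ on the boundary of each such ball, necessarily at a point where $F>0$. This gives condition 1.

For small $s>0$, the homotopy
$$(y,t)\mapsto R\big((1-t)y+tx,\ (1-t)F(y)+ts\big)$$
contracts $B(x,s)\cap\{F>0\}$ in $\{F>0\}$. It stays in a ball about $x$ whose radius tends to zero with $s$. This gives condition 2.

Condition 3 follows from the homotopy $(y,t)\mapsto R(y,\max\{F(y),t\theta(e(y))\})$, where $\theta:X\to(0,\infty)$ is continuous and sufficiently small.

Let $M'$ be given by (T1), and put $\Sigma=M'\setminus M$. Define $\iota:M'\to M\cup X$ as the identity on $M$ and as the extension of $e$ on $\Sigma$. If $y_n\in M$ converge to a point of $\Sigma$, they are precompact in $M\cup X$ and have no cluster point in $M$. So they converge in $G$ to $\lim e(y_n)$. Thus $\iota$ is continuous. It is proper because $e\iota$ is.

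Take a closed collar $\Sigma\times[0,1]\subset M'$ so narrow that the $\iota$-image of each collar line has diameter less than $\delta/2$ and lies in $\{F<\delta\}$. By properness, there is $b\in(0,\delta/2)$ with
$$\operatorname{cl}U\cap\{0<F\le b\}\subset\Sigma\times(0,1).$$
For small $t>0$, there is $a\in(0,b]$ such that $a\le F\le b$ on $(\Sigma\times\{t\})\cap\operatorname{cl}U$. Put
$$D=U\cap\big(\{F\le0\}\cup(\Sigma\times(0,t])\big).$$
Define $\pi(y)$ by projecting $R(y,\operatorname{med}(a,F(y),b))$ along the collar to $\Sigma\times\{t\}$. These $D$ and $\pi$ have the required properties. □

For domains $D\subset\operatorname{int}D'$, we call $W=D'\setminus\operatorname{int}D$ a *slab* and put $\partial_0W=\partial D$, $\partial_1W=\partial D'$. From now on, diameters are Euclidean.

**Lemma 4.** *Let $A_0\subset A\subset U$ be compact, let $A_1\subset U$ be a compact neighborhood of $A_0$, and let $\varepsilon>0$. There is $\delta>0$ such that every slab between two domains $\delta$-adapted to $F$ has a product structure covering $A$ with tracks of diameter less than $\varepsilon$. If a product structure covering $A_1$ with tracks of diameter less than $\delta$ is given, its tracks through $A_0$ can be retained.*

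P r o o f. We apply (T2) to $e|_W$, which moves points by less than $\delta$. For a small fixed $r>0$, let $Y$ and $Y_0$ be the traces on $X$ of the closed $r$-neighborhoods of $A$ and $A_0$. Let $Y'$ and $Y_0'$ be the traces of their open $2r$-neighborhoods. For small $\delta$, the map $e|_W$ is proper over $Y'$, and
$$W\cap A\subset e^{-1}(Y),\qquad W\cap A_0\subset e^{-1}(Y_0),\qquad W\cap e^{-1}(Y_0')\subset A_1.$$

Let $\pi$ and $\pi'$ belong to the two domains. Define $\kappa$ as $\pi$ on $D$, the identity on $W$, and $\pi'$ outside $\operatorname{int}D'$. This is a continuous map into $W$ with $|\kappa(y)-y|\le|F(y)|+\delta$.

The deformations required in (T2) are $\kappa((1-t)y+t\pi(y))$ and its analogue with $\pi'$. Given $\alpha$ and a partial lift $\alpha_0$, extend $\alpha_0-\alpha$ to a map $w$ into $\delta B$ and put $\tilde\alpha=\kappa(\alpha+w)$. Since $F$ is uniformly continuous on $U$, these maps are defined for small $\delta$, and their errors tend to zero with $\delta$, independently of the domains. □

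### 3.3. A flow with the sharp estimate for distances

We first reduce (b) and (c) to a statement about compact sets. Let $\mathcal C\subset\mathcal O$ be compact, with each nonempty $\mathcal C_x$ convex and containing $0$.

If $d\ge6$, let $K$ be the projection of $\mathcal C$ to $\Omega$. If $d=5$, fix a closed ball $Q$ centered at $x_0$ and a number $r_0>0$ with $Q\times r_0B\subset\mathcal O$. Then fix a smaller concentric closed ball $K$ such that
$$2\operatorname{osc}_Kf<r_0\operatorname{dist}(K,\partial Q),\tag{3.2}$$
and consider only sets $\mathcal C\supset Q\times r_0B$.

In both cases, $\mathcal O$ is exhausted by the interiors of an increasing sequence of such sets $\mathcal C$. It therefore suffices to find $g\in C^\infty(\Omega)$, uniformly as close to $f$ as we wish, such that
$$\nabla g(x)\notin\mathcal C_x\quad\text{for all }x\in K.\tag{3.3}$$

Let $G$ be a bounded open neighborhood of the projection of $\mathcal C$ whose closure lies in the projection of $\mathcal O$. Replace all empty fibers $\mathcal C_x$, $x\in\mathbb R^d$, by $\{0\}$. After multiplying $f$ and all covectors by a positive constant, we have
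$$m_{f-\xi}(x)>3\quad\text{for }x\in\operatorname{cl}G,\ \xi\in\mathcal C_x.$$
The sets
$$C_n(x)=\operatorname{cl}\operatorname{co}\bigcup_y(1-n|x-y|)^+\,\mathcal C_y$$
are Lipschitz in $x$ and decrease to $\mathcal C_x$ as $n\to\infty$. By compactness, the last inequality holds for all $\xi\in C_n(x)$ when $n$ is large. Fix such an $n$ and put
$$C(x)=C_n(x)+B,\qquad\ell(x,v)=\max_{\xi\in C(x)}\langle\xi,v\rangle,\qquad L(\gamma)=\int\ell(\gamma,\dot\gamma)\,dt.$$
Let $\varrho(y,z)$ be the infimum of $L$ over paths from $y$ to $z$. Note that $|v|\le\ell(x,v)\le\mathrm{const}\cdot|v|$.

Call a Lipschitz function $\psi$ *admissible* if $\nabla\psi(x)\in C(x)$ almost everywhere. Constants and the functions $\varrho(a,\cdot)$ are admissible. The class is closed under maxima, minima, convex combinations, and addition of constants. If $\psi$ is admissible, then (2.1) gives $m_{f-\psi_k}>3/2$ on $G$ for all sufficiently fine mollifications $\psi_k$. By Lemma 2,
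$$m_{f-\psi}>1\quad\text{on }G.\tag{3.4}$$
Thus Lemmas 3 and 4 apply to every such $f-\psi$.

Choose compact sets $K\subset K_1\subset Q\subset Q_1$, each in the interior of the next, and an open set $U\supset Q_1$ with $\operatorname{cl}U\subset G$. For $d=5$, the ball $Q$ is the one already fixed. Choose $\tau>0$ such that
$$\min\{\varrho(y,z),\varrho(z,y)\}>2\tau\quad\text{for }y\in K_1,\ z\notin\operatorname{int}Q.\tag{3.5}$$
Take levels $b_j=b_0+j\tau$, $0\le j\le J$, with $b_0<f<b_J$ on $K_1$. For $d=5$, condition (3.2) allows us to take $J=1$. All these data are now fixed.

**Lemma 5.** *For every small $\eta>0$, there are smooth $(d-1)$-manifolds $S_j$ and smooth embeddings $h_j:S_j\times[0,1]\to\operatorname{int}Q$, $1\le j\le J$, with the following properties. We call their images boxes.*

*(i) Up to increasing reparametrization, all curves $h_j(s,\cdot)$ are trajectories of one smooth nonvanishing vector field $V$.*

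*(ii) The boxes cover $K_1$, and each meets $K_1$ in a compact set. Different boxes meet only at points $h_j(s,1)=h_{j+1}(s',0)$.*

*(iii) If $y=h_j(s,t)$ and $z=h_j(s,t')$ with $t\le t'$, then*
$$\varrho(y,z)\le f(z)-f(y)+\eta^2.\tag{3.6}$$

P r o o f. **Test functions.** Put $\beta=\eta^2/4$. Choose a finite set $\mathcal N\subset Q_1$ such that each $y\in Q_1$ has a point $a\in\mathcal N$ with
$$|f(y)-f(a)|+\varrho(a,y)+\varrho(y,a)<\beta.$$
Put $\varphi_a=f(a)-\beta+\varrho(a,\cdot)$ and $F_a=f-\varphi_a$. For such $y$ and $a$, we have $F_a(y)>0$, while $F_a(z)>-\beta$ implies $\varrho(y,z)<f(z)-f(y)+3\beta$. We shall construct trajectories such that, for all $a\in\mathcal N$,
$$F_a>-\beta\ \text{ on every trajectory arc in $Q_1$ that starts where }F_a>0.\tag{3.7}$$

At each point, arrange the values $\varphi_a$ in increasing order. The resulting functions $\varphi_{(1)}\le\varphi_{(2)}\le\dots$ are admissible, since they are built from maxima and minima. Between the constants $b_{j-1}$ and $b_j$, insert the functions $\operatorname{med}(b_{j-1},\varphi_{(i)},b_j)$. We obtain a finite increasing chain of admissible functions.

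Call a pair $\psi\le\psi'$ of consecutive members a *link*. No value $\varphi_a(y)$ lies strictly between $\psi(y)$ and $\psi'(y)$. Hence, on each connected subset of $\{\psi<\psi'\}$,
$$\text{either }\varphi_a\le\psi\text{ throughout, or }\varphi_a\ge\psi'\text{ throughout.}\tag{3.8}$$

**Refinement of the chain.** We treat the links from the last to the first. Each link receives a tolerance $\varepsilon$ and determines a number $\mu\in(0,\varepsilon)$. The last tolerance is $\beta$. Every other tolerance is $\mu/4$, where $\mu$ belongs to the next link.

Consider a link $\psi\le\psi'$ with tolerance $\varepsilon$. By Lemma 4, we can choose $\mu$ so that every slab between domains $4\mu$-adapted to $f-\psi'$ has a product structure covering $Q_1$ on whose tracks all $F_a$ oscillate by less than $\varepsilon/2$. Put
$$\psi_s=(1-s)\psi+s\max\{\psi,\psi'-3\mu\},\qquad0\le s\le1,$$
$$A_0=Q_1\cap\{\psi'-\psi\le\mu\},\qquad U'=U\cap\{\psi'-\psi<3\mu\}.$$
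All $\psi_s$ equal $\psi$ on $U'$. Let $A_1\subset U'$ be a compact neighborhood of $A_0$.

Apply Lemma 4 to $f-\psi_s$, the sets $A_0,A_1$, $A=Q_1$, and the diameter bound $1$. It gives a number $\delta_s>0$. By compactness, there is a partition $0=s_0<\dots<s_n=1$ such that any two consecutive functions $\psi_{s_i},\psi_{s_{i+1}}$ are within $\delta_s/2$ of a common $\psi_s$ on $U$. Insert the functions $\psi_{s_i}$ into the link.

**Construction of trajectories.** Let $\chi_0\le\dots\le\chi_N$ be the fully refined chain. Only now do we choose $\delta>0$, small compared with all preceding data. Put $\delta'=\delta/(2N+1)$. By Lemma 3, choose a domain $D_i$ that is $\delta'$-adapted to $f-\chi_i-2i\delta'$. Then $D_i$ is $\delta$-adapted to $f-\chi_i$, and $D_i\subset\operatorname{int}D_{i+1}$.

The link considered above now corresponds to $n+1$ slabs. On the last one, take the product structure provided by the choice of $\mu$.

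Each of the first $n$ slabs is bounded in $U'$ by domains $\delta$-adapted to the same function $f-\psi$. Lemma 4, applied in $U'$, gives a product structure covering $A_1$ whose tracks are as small as we wish when $\delta$ is small. In $U$, both domains are $\delta_s$-adapted to one $f-\psi_s$. The relative part of Lemma 4 therefore gives a product structure covering $Q_1$ with the same tracks through $A_0$. We arrange that all $F_a$ oscillate by less than $\mu/(4n)$ on these tracks, and that $\delta<\mu/4$.

Trajectories are obtained by concatenating tracks.

**Proof of (3.7).** Suppose that an arc in $Q_1$ starts in the slabs of a link at a point where $F_a>-\mu/4$. Its piece in any of the first $n$ slabs either meets $A_0$ or lies in $\{\psi'-\psi>\mu\}$.

In the first case, $F_a$ loses less than $\mu/(4n)$ on the piece. In the second case, (3.8) applies. If $\varphi_a\le\psi$, then $F_a>-\delta>-\mu/4$ on the whole piece. If $\varphi_a\ge\psi'$, then $f<\psi_1+\delta<\psi'-\mu+\delta$, so $F_a<-\mu/2$ on the whole piece.

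By induction along the arc, the last possibility never occurs, and $F_a>-\mu/2$ in the first $n$ slabs. In the last slab, $F_a>-\mu/2-\varepsilon/2>-\varepsilon$. By the choice of tolerances, this is the starting assumption for the next link. Thus (3.7) holds.

**Case $d\ge6$.** The velocity fields of the tracks are smooth up to the boundary in each slab. They cross each $\partial D_i$ transversally and in the same direction. Interpolate between them in thin neighborhoods of these hypersurfaces. This gives a smooth nonvanishing field $V$ near $Q$, with the same transversality, whose trajectory arcs in $Q$ are as close to the old ones as we wish. They satisfy (3.6).

Let $\Sigma_j$ be the boundary of the domain attached to the constant $b_j$. Between $\Sigma_{j-1}$ and $\Sigma_j$, the function $f$ oscillates by at most $\tau+2\delta$. By (3.5) and (3.6), a trajectory through a point of $K_1$ in this region reaches both hypersurfaces without leaving $\operatorname{int}Q$. Let $S_j$ be the open set of points of $\Sigma_{j-1}$ whose trajectories reach $\Sigma_j$ within $\operatorname{int}Q$. Rescaling the transit time to $1$ gives $h_j$.

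**Case $d=5$.** Here $J=1$. The same definition, without interpolation, gives a topological embedding $h:S\times[0,1]\to\operatorname{int}Q$ with $K_1\subset h(S\times(0,1))$.

Suppose that $S$ has a compact component $S'$. One of the hypersurfaces $h(S'\times\{0\})$ and $h(S'\times\{1\})$ then encloses the other. The enclosed region lies in the ball $Q$. On the two hypersurfaces, $f$ is within $\delta$ of $b_0$ and $b_1$, respectively. So $f$ has a local extremum in the enclosed region, contrary to (3.4).

Thus (T3) applies. Replace $h$ on $S\times(0,1)$ by a sufficiently close diffeomorphism with the same image. Then restrict it to a closed time interval whose image still contains $K_1$, and rescale the time. □

### 3.4. From distances to lengths

The trajectories in Lemma 5 may be very long. We shall shorten finitely many of them and make all the others follow these, with a bounded number of short transitions.

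Let $\Delta$ be a $(d-1)$-simplex. A *prism* is a smooth embedding $\Psi:\Delta\times[0,1]\to\mathbb R^d$. Its *slices* are the sets $\Psi(\Delta\times\{t\})$. Its *chords* are the images of straight segments lying in some $\Delta\times\{t\}$.

**Lemma 6.** *Let $\Gamma\subset\mathbb R^d$ be a compact smooth one-dimensional submanifold with boundary, and let $\Gamma_0\subset\Gamma\setminus\partial\Gamma$ be a finite union of disjoint closed arcs. Let $v:\Gamma\to\mathbb R^d$ be smooth and supported in the interior of $\Gamma_0$, with $|v|\le\nu$. Let finitely many prisms be given. Suppose that each chord contains at most two points of $\Gamma_0$, and that $\Gamma$ is transversal to the slices at the points of $\Gamma_0$.*

*Then there is a diffeomorphism $\Phi$ of $\mathbb R^d$ such that $|\Phi-\mathrm{id}|\le2d\nu$, the restriction $\Phi|_\Gamma$ is as $C^1$-close to $\mathrm{id}+v$ as we wish, and $\Phi$ increases the Euclidean length of each chord by at most $61d\nu$.*

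P r o o f. The assumptions on the curves and prisms are invariant under diffeomorphisms. We may therefore treat the $d$ coordinates of $v$ one after another. It suffices to consider $v=w\mathbf e$, where $|\mathbf e|=1$ and $|w|\le\nu$, and to obtain the bounds $2\nu$ and $61\nu$.

The directions of secants and tangents of $\Gamma$ form a null set. After an arbitrarily small change of $\mathbf e$, the orthogonal projection $\Pi$ onto $\mathbf e^\perp$ embeds $\Gamma$. Put $\Gamma'=\Pi(\Gamma\setminus\partial\Gamma)$, and let $\zeta'$ be the squared distance to $\Gamma'$. Choose a smooth function $u$ on $\mathbf e^\perp$ with $|u|\le\nu$ and $u\Pi=w$ on $\Gamma$. Take its support compact, disjoint from $\Pi(\operatorname{cl}(\Gamma\setminus\Gamma_0))$, and inside a tubular neighborhood of $\Gamma'$ on which $\zeta'$ is smooth.

**General position.** Choose a smooth compactly supported function $\zeta\ge0$ that vanishes on $\Gamma_0$, has nondegenerate normal Hessian there, and is positive at all other points of the prisms. For a polynomial map $q:\mathbb R^d\to\mathbf e^\perp$ of degree at most $5$, put $\Theta=\mathrm{id}+\zeta q$.

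Extend the prisms slightly. Parametrize chords, and their germs at points of the prisms, by unit-speed lines in the plane of $\Delta$. We claim that almost every $q$ has the following two properties.

1. No chord has five distinct points outside $\Gamma_0$ that $\Pi\Theta$ sends into $\Gamma'$.
2. If $E=0$ is a local regular system of $d-2$ equations for $\Gamma'$, then no germ $\alpha$ as above makes $E\circ\Pi\Theta\circ\alpha$ vanish to order greater than $5$.

Five points on a chord depend on $2d+2$ parameters. Sending them into $\Gamma'$ imposes $5(d-2)>2d+2$ equations. Their derivative in $q$ is surjective, since $\zeta>0$ at these points and the five values of $q$ are independent.

Germs depend on $2d-2$ parameters. The vanishing of the derivatives of orders $2,\dots,5$ imposes $4(d-2)>2d-2$ equations. By transversality, $\zeta\circ\alpha$ vanishes to order at most $2$, and the $5$-jet of $q\circ\alpha$ can be prescribed. So the derivative in $q$ is again surjective.

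In both cases, the solutions lie in countably many submanifolds of dimension less than that of the space of $q$. Their projections to this space are null, which proves the claim. Fix such a $q$, so small that $\Theta$ is a diffeomorphism as $C^1$-close to the identity as we wish.

**Counting crossings.** On a chord $\alpha$, consider only the parameters at which $\Pi\Theta\alpha\in\operatorname{supp}u$. Among them, $\zeta'\circ\Pi\Theta\circ\alpha$ has at most six zeros, each of order at most $10$.

Consequently, there is $r_1>0$ such that this function takes each value $b\in(0,r_1)$ at most $60$ times, for every chord. Otherwise, take chords with $61$ solutions and $b\to0$, and pass to a convergent subsequence. At least eleven solutions converge to the same zero. By Rolle's theorem, this zero has order at least $11$, a contradiction.

Moreover, the measure of the set of such parameters with $\zeta'\circ\Pi\Theta\circ\alpha\le r$ tends to zero as $r\to0$, uniformly in $\alpha$. This follows from compactness of the family and finiteness of the zero sets.

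**The shear.** Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
$$u_r=u\cdot\chi(\zeta'/r),\qquad\Phi(y)=\Theta(y)+u_r(\Pi\Theta(y))\,\mathbf e.$$
This is a diffeomorphism, being a shear composed with $\Theta$. For small $q$, we have $\Phi=\Theta+w\mathbf e$ on $\Gamma$. By the preceding count, the variation of $u_r\circ\Pi\Theta$ on any chord is at most $60\nu+o(1)$ as $r\to0$. Taking $q$ and then $r$ small proves the lemma. □

**Lemma 7.** *For every $\varepsilon>0$, there is a locally Lipschitz unit vector field $\hat V$ on a neighborhood of $K$ such that every trajectory arc $\gamma$ from $y$ to $z$ satisfies*
$$L(\gamma)\le f(z)-f(y)+\varepsilon.\tag{3.9}$$

P r o o f. Take the boxes of Lemma 5. Below, the symbols $O(\eta)$ and $o_\eta(1)$ refer to $\eta\to0$ and depend only on the data fixed before that lemma.

Triangulate each $S_j$ smoothly. Choose a finite union $T_j$ of $(d-1)$-simplices such that $h_j(T_j\times[0,1])$ contains the part of $K_1$ in the $j$-th box. The simplices of $T_j$ define prisms. Subdivide barycentrically, at least once, until all chords are shorter than $\eta$. Label each vertex by the dimension of the simplex of which it is the barycenter in the last subdivision. The vertices of each $(d-1)$-simplex then have the labels $0,\dots,d-1$.

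**Shortening the vertex curves.** Let $\gamma=h_j(s,\cdot)$, where $s$ is a vertex. Starting from $t_0=0$, let $t_{i+1}$ be the first later time at which $\varrho(\gamma(t_i),\gamma(t))=\eta$, and stop at $1$. By (3.6), each complete step raises $f$ by at least $\eta-\eta^2$. So there are $O(1/\eta)$ steps.

Replace each piece by a smooth path with the same ends whose length $L$ exceeds their $\varrho$-distance by at most $\eta^2$. The resulting path $p$ satisfies $|p-\gamma|\le3\eta$. Summing (3.6), we get
$$L(p|_{[t,t']})\le f(\gamma(t'))-f(\gamma(t))+O(\eta)\quad\text{for }t\le t'.\tag{3.10}$$
Approximating $v=p-\gamma$ in $W^{1,1}$, we may take it smooth and supported in $(0,1)$, with $|v|\le4\eta$.

The vertex curves are trajectories of $V$ and meet only end to end. Their union $\Gamma$ is therefore a compact smooth one-dimensional manifold. Let $\Gamma_0$ consist of subarcs with times in $(0,1)$ that contain the supports of the displacements $v$ in their interiors. A segment in a simplex contains at most two vertices, so Lemma 6 applies. We obtain $\Phi$ such that:

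- $|\Phi-\mathrm{id}|=O(\eta)$;
- the $\Phi$-images of all chords have length $O(\eta)$;
- inequality (3.10) holds with $\Phi\circ\gamma$ in place of $p$.

**A field that follows the vertex curves.** We use a variant of the classical vector field on a barycentric subdivision (cf. [6]), with widely separated speeds. Let $\Lambda\ge2$, $a_0=0$, and $a_i=\Lambda^i$ for $i\ge1$. In barycentric coordinates indexed by the labels, define a field $Y$ on $T_j$ by
$$\dot x_i=x_i\Big(a_i-\sum_la_lx_l\Big).$$
It is tangent to all faces, and the definitions agree on common faces.

Put $\theta(t)=3t^2-2t^3$. Push the field $\partial_t+\theta'(t)Y$ forward by $\Phi\circ h_j$ and normalize it. At the ends of the boxes, it is directed along $\Phi_*V$. We obtain a continuous, piecewise smooth unit field $\hat V$ on $\Phi(\operatorname{int}K_1)$, and this set contains $K$ for small $\eta$.

A trajectory crosses each box at most once and stays in one prism there. Since $J$ is fixed, it suffices to prove (3.9), with error $o_\eta(1)$, in one prism. By continuity, we may assume that all $x_i>0$.

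Put $\lambda_i=x_i/(x_0+\dots+x_i)$ for $1\le i\le d-1$. If $e_i$ are the vertices, the point of the simplex is $y_{d-1}$, where
$$y_0=e_0,\qquad y_i=(1-\lambda_i)y_{i-1}+\lambda_ie_i.$$
This map from the cube $[0,1]^{d-1}$ is affine in each variable and sends vertices to vertices. Thus the trajectory is $z(t)=\Xi(\lambda(t),t)$, where $\Xi$ is smooth on $[0,1]^d$ and independent of $\Lambda$. We also have
$$\Lambda^i/2\le\frac d{d\theta}\log\frac{\lambda_i}{1-\lambda_i}\le\Lambda^i.\tag{3.11}$$
In particular, each $\lambda_i$ increases. Since $\ell$ is sublinear in its second argument,
$$L(z)\le\int\ell(\Xi,\partial_t\Xi)\,dt+\mathrm{const}\cdot\sum_i\int|\partial_{\lambda_i}\Xi|\,d\lambda_i.\tag{3.12}$$

Fix a small $\kappa>0$, and let $I_i$ be the time interval on which $\kappa\le\lambda_i\le1-\kappa$. Outside $I_i$, the variation of $\lambda_i$ is at most $2\kappa$. By (3.11), the variations on $I_i$ of $t$ and of all $\lambda_l$ with $l<i$ tend to zero as $\Lambda\to\infty$, uniformly over trajectories. As $\Xi$ is fixed, the errors of the replacements made below can be made less than $\eta$ by taking $\kappa$ small and then $\Lambda$ large.

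In the integral with respect to $\lambda_i$, discard the complement of $I_i$ and all $I_l$ with $l>i$. At most $d$ intervals remain. On each of them, all other variables are almost constant, so the integral is almost the length of the $\Phi$-image of a chord. Hence the sum in (3.12) is $O(\eta)$.

In the first integral, discard all $I_i$. Again at most $d$ intervals remain, and on each of them $\lambda$ is close to one vertex of the cube. The integral over such an interval $[t,t']$ is almost $L(\Phi\circ\gamma|_{[t,t']})$ for a vertex curve $\gamma$. Since $|z-\gamma|=O(\eta)$ and $f$ is uniformly continuous on $G$, inequality (3.10) bounds it by
$$f(z(t'))-f(z(t))+o_\eta(1).$$
On each discarded interval, the increment of $f\circ z$ is at least $-o_\eta(1)$, by (3.6) for any vertex curve of the prism. Adding these inequalities proves (3.9) for small $\eta$. □

### 3.5. End of the proof of Theorem 1

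It remains to pass from the field to a function, as one does for Lyapunov functions. Let $\varepsilon<1/4$, take $\hat V$ from Lemma 7, and choose $\tilde f\in C^\infty(\Omega)$ with $|\tilde f-f|<\varepsilon$. Let $\chi\ge0$ be a smooth function with compact support in the domain of $\hat V$ that equals $1$ near $K$. Let $\phi_t$ be the flow of $\chi\hat V$ on $\mathbb R^d$, and put
$$u=\chi\cdot\big(\ell(\cdot,\hat V)-\langle\nabla\tilde f,\hat V\rangle\big).$$
By (3.9), the integral of $u$ along any arc of this flow is at most $3\varepsilon$. Define
$$w_T(y)=\max_{0\le s\le T}\int_{-s}^0u(\phi_ty)\,dt,\qquad w=\int_0^1w_T\,dT.$$
The function $w$ is Lipschitz, and all these functions take values in $[0,3\varepsilon]$. For $s>0$,
$$w_{T+s}(\phi_sy)\ge w_T(y)+\int_0^su(\phi_ty)\,dt.$$
Integration over $T\in[0,1]$ gives
$$w(\phi_sy)-w(y)\ge\int_0^su(\phi_ty)\,dt-3\varepsilon s.$$
Hence $\langle\nabla w,\hat V\rangle\ge u-3\varepsilon$ almost everywhere near $K$.

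Let $g$ be the sum of $\tilde f$ and a sufficiently fine mollification of $w$. Then $|g-f|<4\varepsilon$ on $\Omega$. For $x\in K$, continuity of $\hat V$ and $u$ gives
$$\langle\nabla g(x),\hat V(x)\rangle\ge\ell(x,\hat V(x))-4\varepsilon>\max_{\xi\in\mathcal C_x}\langle\xi,\hat V(x)\rangle,$$
because $C(x)\supset\mathcal C_x+B$. This is (3.3), and Theorem 1 follows. □

*Remark 1.* The construction gives no uniform upper bound for $|\nabla f_k|$, even if $f$ is Lipschitz.

*Remark 2.* We do not settle the global statement for $d=5$, or the converse to (a) for $2\le d\le4$. The weak slope does not change when one adds variables on which $f$ does not depend. So the results apply to a function of any number of variables if its approximations may depend on additional ones.

## 4. Limit gradients, slopes, and supersolutions

The first consequence answers the question posed after Proposition 1. In particular, an open or compact convex set can be avoided as soon as each of its points can be avoided separately.

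**Corollary 1.** *Let $d\ge5$, let $f$ be continuous on $\Omega$, and let $x\in\Omega$. Let $C\subset\mathbb R^d$ be convex and either open or compact. There is a smoothing of $f$ with $Z(x)\cap C=\varnothing$ if and only if $\partial_*f(x)\cap C=\varnothing$. In particular, $\partial_*f(x)$ is the intersection of the sets $Z(x)$ over all smoothings.*

P r o o f. Necessity is Theorem 1(a). For sufficiency, we may assume that $C$ is nonempty and open, since $\partial_*f(x)$ is closed. Subtracting a linear function, we arrange that $0\in C$.

Write $C$ as an increasing union of open convex sets $C_j\ni0$ with compact closures in $C$. Choose $r_j>0$ so that $B(x,r_j)\subset\Omega$ and $B(x,r_j)\times C_j$ misses the graph of $\partial_*f$. Apply Theorem 1 to the union of these products. □

The next statement identifies $m_f$ as the relaxation of the norm of the gradient under uniform convergence.

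**Corollary 2.** *Let $f$ be continuous on $\Omega$. Every smoothing satisfies*
$$\liminf_{k\to\infty,\ y\to x}|\nabla f_k(y)|\le m_f(x)\quad\text{for all }x\in\Omega.$$
*If $d\ge6$, there is one smoothing for which equality holds at every point. If $d=5$, equality can be attained at any prescribed point.*

P r o o f. The inequality is Lemma 2. Its left-hand side equals $\operatorname{dist}(0,Z(x))$. The set $\mathcal O=\{(x,\xi)\mid|\xi|<m_f(x)\}$ is open and, by (2.1), misses the graph of $\partial_*f$. Apply Theorem 1. At a point where $m_f=0$, equality is automatic. □

For a convex coercive Hamiltonian, mollification turns viscosity subsolutions into approximate classical ones. The corresponding description for supersolutions is as follows.

**Corollary 3.** *Let $d\ge6$, and let $f$ be continuous on $\Omega$. Let $H(x,u,p)$ be continuous and convex in $p$, and let it tend to $+\infty$ as $|p|\to\infty$, locally uniformly in $(x,u)$. Suppose that $H(x,f(x),\nabla\varphi(x))<0$ on $\Omega$ for some $\varphi\in C^1(\Omega)$. Then the following are equivalent.*

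*(i) There is a smoothing of $f$ such that, for every compact $K\subset\Omega$,*
$$\liminf_{k\to\infty}\ \min_{x\in K}H(x,f_k(x),\nabla f_k(x))\ge0.$$

*(ii) $H(x,f(x),\xi)\ge0$ for all $x\in\Omega$ and $\xi\in\partial_*f(x)$.*

P r o o f. By coercivity, a smoothing has property (i) exactly when $Z(x)$ misses $\{\xi\mid H(x,f(x),\xi)<0\}$ for every $x$. Apply Theorem 1 to $f-\varphi$ and
$$\mathcal O=\{(x,\xi)\mid H(x,f(x),\xi+\nabla\varphi(x))<0\},$$
using $\partial_*(f-\varphi)=\partial_*f-\nabla\varphi$. □

*Remark 3.* In these statements, $\partial_*f$ cannot be replaced by the Fréchet sub- and supergradients and their limits. Take $f(x)=|x_1|-|x_2|+ax_3$ with $0<a<1$. All those covectors have norm at least $1$, but $m_f(0)=a$.

Indeed, translation along the third axis gives $m_f(0)\ge a$. For the reverse inequality, (2.1) shows that it suffices to check that $F=|x_1|-|x_2|$ has zero weak slope at the origin. A descent deformation would preserve each of the two components of $\{F<0\}$ and move the origin into one of them. This contradicts continuity, since the origin lies in the closure of both. Thus every smoothing of $f$ has a limit gradient of norm at most $a$ at the origin.
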